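\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\BM}{d_{\mathrm{BM}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}

\title{\bf Approximation of symmetric polytopes by cross-polytopes with sparse vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subset\R^n$ be a full dimensional symmetric polytope. Let $d_s(K)$ be its Banach--Mazur distance to the cross-polytope when every vertex of the inscribed cross-polytope must be an absolutely convex combination of at most $s$ vertices of $K$. The largest value of $d_1(K)$ is $n$. For all $n,s\gr2$ it is proved that
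$$ d_s(K)\ls C\bigl(n^{3/4}s^{-1/4}(\ln n)^{3/4}+n^{2/3}\bigr). $$
Thus two vertices already give the exponent $3/4$, and about $n^{1/3}(\ln n)^3$ vertices give the bound $Cn^{2/3}$ of Friedland, Naor and Youssef. For the Gaussian polytope with $n^3$ generators and $1\ls s\ls(n/\ln n)^{1/3}$, the exact order of $d_s$ is shown to be $n^{3/4}(s\ln n)^{-1/4}$, with probability tending to one. Together with Friedland's lower bound for the unrestricted distance, this determines $\sup_Kd_s(K)$ up to logarithmic factors for every $s$. The proof of the general bound combines a penalized determinant maximization, an estimate for all minors of the resulting coefficient matrix and Maurey's empirical method.
\end{abstract}

\section{Introduction}

Auerbach's lemma provides, in every full dimensional symmetric polytope $K\subset\R^n$, a set of $n$ vertices whose absolute convex hull approximates $K$ within the factor $n$. Much better approximation is possible when the $n$ points are arbitrary points of $K$. The best factor is then the Banach--Mazur distance $\BM(K,B_1^n)$, where $B_p^n$ is the unit ball of $\ell_p^n$. The question considered here is how many vertices of $K$ must be combined in each of the $n$ points in order to reach a given factor.

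For $s\in\mathbb N$ put
$$ K^{(s)}:=\Bigl\{\sum_{j=1}^s\lambda_jv_j:\ v_j\hbox{ is a vertex of }K,\ \sum_{j=1}^s|\lambda_j|\ls1\Bigr\} $$
and
$$ d_s(K):=\inf\bigl\{\rho>0:K\subset\rho\conv\{\pm x_1,\ldots,\pm x_n\}\hbox{ for some }x_1,\ldots,x_n\in K^{(s)}\bigr\}. $$
This quantity is nonincreasing in $s$, and $d_n(K)=\BM(K,B_1^n)$ by Carath\'eodory's theorem. Let $D_s(n)$ be the supremum of $d_s(K)$ over all full dimensional symmetric polytopes in $\R^n$. Auerbach's bound is sharp, that is, $D_1(n)=n$. Indeed, in the absolute convex hull of a centered regular simplex each of the $n+1$ generators is minus the sum of the others.

At the other end, $D_n(n)$ is the Banach--Mazur radius of the cross-polytope, and of the cube. Bourgain and Szarek~\cite{BS} showed that it is $o(n)$, Giannopoulos~\cite{Gia} reached the exponent $5/6$, and Friedland, Naor and Youssef~\cite{FNY} reached $2/3$. The lower bounds come from the Gaussian polytopes
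$$ G_m=\Gamma(B_1^m)=\conv\{\pm g_1,\ldots,\pm g_m\}, $$
where $\Gamma$ is a standard Gaussian $n\times m$ matrix with columns $g_j$. After work of Szarek~\cite{Sz90}, Tikhomirov~\cite{Tik} and Friedland~\cite{Fr1}, the exponent $5/8$ was obtained independently by Hmadi~\cite{Hm} and Friedland~\cite{Fr2}. Friedland then closed the polynomial gap, and \cite[Theorem~7.1]{Fr3} and \cite[Theorem~1]{FNY} give
\begin{equation}\label{eq:known} cn^{2/3}(\ln n)^{-5/6}\ls D_n(n)\ls Cn^{2/3}.\end{equation}

The parameter $s$ is suggested by the argument of~\cite{Hm}. There the $s$ sparse parts of $n-r$ points are quotiented out, and a union bound over these parts succeeds under the entropy condition
\begin{equation}\label{eq:entropy} r^2\gr Csn\ln n.\end{equation}
The results below give this condition a geometric meaning. At its threshold, $n/\sqrt r$ is the true order of $d_s(G_{n^3})$ for $s\ls(n/\ln n)^{1/3}$. If $s\gr2$ lies in this range, no polytope is worse by more than a logarithmic factor.

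\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\gr2$, $s\gr2$ and every full dimensional symmetric polytope $K\subset\R^n$,
$$ d_s(K)\ls C\bigl(n^{3/4}s^{-1/4}(\ln n)^{3/4}+n^{2/3}\bigr). $$
\end{theorem}

\begin{theorem}\label{thm:gauss}
There are absolute constants $c,C,n_0>0$ such that the following holds for $n\gr n_0$ and $m=n^3$. With probability at least $1-n^{-1/9}$, for all integers $1\ls s\ls(n/\ln n)^{1/3}$,
$$ c\,n^{3/4}(s\ln n)^{-1/4}\ls d_s(G_m)\ls C\,n^{3/4}(s\ln n)^{-1/4}. $$
\end{theorem}

\begin{corollary}\label{cor:D}
For $n\gr n_0$ and every $s\gr2$,
$$ c\left(\frac{n^{3/4}}{s^{1/4}(\ln n)^{1/4}}+\frac{n^{2/3}}{(\ln n)^{5/6}}\right)\ls D_s(n)\ls C\left(\frac{n^{3/4}(\ln n)^{3/4}}{s^{1/4}}+n^{2/3}\right). $$
\end{corollary}

The second term on the left is taken from~\eqref{eq:known}. The exponent thus drops from $1$ to $3/4$ between $s=1$ and $s=2$, and reaches $2/3$ at $s=n^{1/3}$. The upper bound in~\eqref{eq:known} remains true with $s=\lceil n^{1/3}(\ln n)^3\rceil$, and fails if $s=o(n^{1/3}/\ln n)$.

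By polarity, the case $s=2$ is an interpolation theorem. On every $n$ dimensional subspace of $\ell_\infty^N$ there are $n$ functionals $\phi_i$, each an absolutely convex combination of two coordinates, with $\|f\|_\infty\ls C(n\ln n)^{3/4}\max_i|\phi_i(f)|$. It is essential to the problem that exactly $n$ functionals are allowed: with $2n$ coordinates the factor $C\sqrt n$ is available~\cite{KPUU}.

\medskip
\noindent\textbf{Relation to earlier methods.}
The maximization in Section~2 is a discrete, penalized version of the one in~\cite{FNY}. The basis built there has no restriction on its supports. The closest result on supports is~\cite[Theorem~5.1]{Fr3}, which bounds, in terms of spectral data, the number of coefficients of a basis that nearly minimizes the sum of the Euclidean norms of its coordinate functionals. Here the support size is prescribed and the best factor is sought. The passage from determinants to a containing ellipsoid parallels~\cite[Lemma~4.1]{Hm}, but the version needed is that of Matou\v sek, Nikolov and Talwar~\cite{MNT}. The lower bound in Theorem~\ref{thm:gauss} is a short combination of the tail estimate behind~\cite[Lemma~3.1]{Hm} with the averaging in~\cite[Lemma~2.1]{Fr2}. The main contributions are the two upper bounds.

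The proof of Theorem~\ref{thm:main} starts from an extremal system of $n$ vertices and $r\ls4n\tau$ further vertices suppressed by a factor $\sqrt\tau$. Every point of $K$ has coefficients of Euclidean norm at most $\tau^{-1/2}$ in this system. The $r$ surplus vectors are removed by adding small multiples of $s-1$ of them, chosen at random, to each of the other $n$. The sampling error must be controlled on all vertices of $K$, whose number is arbitrary. This is possible because extremality bounds every minor of their coefficient matrix by one. The outcome is the factor $C\sqrt{n/\tau}$ under the conditions $n\tau^2(\ln n)^3\ls cs$ and $n\tau^3\ls1$.

\medskip
\noindent\textbf{Organization of the paper.}
Section~2 introduces the extremal system and reduces the problem to the sparse approximation of one matrix. Section~3 contains the estimate for the minors and Section~4 the sampling argument. Gaussian polytopes are treated in Section~5, and the parameters are chosen in Section~6.

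\section{Reduction and notation}

The Euclidean norm is written $|\cdot|$, and $P_H$ is the orthogonal projection onto $H$. For a matrix $M$, the symbols $M^*$, $M^+$, $\|M\|$ and $\|M\|_{\HS}$ stand for the transpose, the pseudoinverse, the operator norm and the Hilbert--Schmidt norm. The positive semidefinite order is $\preceq$. The letters $c,C$ denote positive absolute constants, not always the same, and $L:=\ln n$.

Until the end of Section~4, fix $n\gr2$, a number $0<\tau\ls n^{-1/3}$ and a full dimensional symmetric polytope $K\subset\R^n$ with vertex set $V=-V$. For $r\gr0$ and $v_1,\ldots,v_n,y_1,\ldots,y_r\in V$, repetitions being allowed, put
$$ X=[v_1\ \cdots\ v_n\ \ \sqrt\tau y_1\ \cdots\ \sqrt\tau y_r],\qquad S=XX^*. $$
Choose $r$ and the vertices so that $2^{-r}\det S$ is maximal. The maximum exists because $\det S$ is bounded by a polynomial in $r$, and it is positive. Write $\varphi(w)=\langle S^{-1}w,w\rangle$ and
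$$ X^*S^{-1}w=(b(w),h(w))\in\R^n\times\R^r. $$
Then $X(b(w),h(w))=w$. Appending a vertex $w$ to the list $y_1,\ldots,y_r$ multiplies $\det S$ by $1+\tau\varphi(w)$, and this factor is at most $2$. Hence
\begin{equation}\label{eq:radius} |b(w)|^2+|h(w)|^2=\varphi(w)\ls1/\tau\qquad(w\in V).\end{equation}
If $r=0$, this already gives $d_1(K)\ls\sqrt{n/\tau}$. It is therefore assumed that $r\gr1$.

\begin{lemma}\label{lem:kernel}
One has $r\ls4n\tau$. Moreover $\ker X=\{(Qz,Rz):z\in\R^r\}$, where $Q$ is an $n\times r$ matrix with rows $q_i$, $R$ is a symmetric $r\times r$ matrix, and
$$ Q^*Q+R^2=I_r,\qquad0\preceq R\preceq I_r,\qquad|q_i|^2\ls2\tau. $$
\end{lemma}

\begin{proof}
The orthogonal projection onto $\ker X$ is $\Pi=I-X^*S^{-1}X$. It has rank $r$, and its diagonal entries are $1-\varphi(v_i)$ and $1-\tau\varphi(y_\ell)$. Deleting $y_\ell$ multiplies $\det S$ by $1-\tau\varphi(y_\ell)$, so this number is at most $1/2$. In particular $\varphi(y_1)\gr1/(2\tau)$. Replacing $v_i$ by $y_1$ multiplies $\det S$ by
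$$ (1-\varphi(v_i))(1+\varphi(y_1))+\langle S^{-1}v_i,y_1\rangle^2, $$
which is at most $1$. Therefore $1-\varphi(v_i)\ls2\tau$. Taking the trace of $\Pi$ gives $r\ls2n\tau+r/2$.

Let the columns of $\binom QR$ be an orthonormal basis of $\ker X$. By polar decomposition the basis can be rotated so that $R\succeq0$. Orthonormality reads $Q^*Q+R^2=I_r$, and $|q_i|^2=\Pi_{ii}\ls2\tau$.
\end{proof}

The next lemma removes the surplus vectors.

\begin{lemma}\label{lem:reduction}
Let $E$ be an $r\times n$ matrix such that
\begin{equation}\label{eq:E} \|(E-Q^*)Q\|\ls\tfrac12,\qquad|(E-Q^*)b(w)|\ls\tau^{-1/2}\quad(w\in V).\end{equation}
Define $T:\R^n\to\R^n$ by $Ta=X(a,-Ea)$. Then $K\subset7\tau^{-1/2}T(B_2^n)$.
\end{lemma}

\begin{proof}
Since $Q^*Q+R=I_r-R^2+R\succeq I_r$, the matrix $\Phi=EQ+R$ is invertible and $\|\Phi^{-1}\|\ls2$. Fix $w\in V$, write $b=b(w)$, $h=h(w)$, and set
$$ z=\Phi^{-1}(Eb+h),\qquad a=b-Qz. $$
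Then $-Ea=h-Rz$, so $Ta=X(b,h)-X(Qz,Rz)=w$. By~\eqref{eq:radius}, \eqref{eq:E} and $\|Q\|\ls1$, one has $|Eb+h|\ls3\tau^{-1/2}$. Thus $|z|\ls6\tau^{-1/2}$ and $|a|\ls7\tau^{-1/2}$.
\end{proof}

It remains to satisfy~\eqref{eq:E} with a matrix $E$ whose columns are sparse.

\section{The determinant estimate}

Let $B$ be the matrix with columns $b(w)$, $w\in V$. Its entries are $\langle S^{-1}v_i,w\rangle$. So far maximality has been tested by changing one vector. Changing many vectors at once gives the following.

\begin{lemma}\label{lem:minors}
Every minor of $B$, of every order, has absolute value at most one.
\end{lemma}

\begin{proof}
Let $J\subset\{1,\ldots,n\}$ have $k$ elements, let $X_J=[v_i]_{i\in J}$, and let $W$ have $k$ columns from $V$. The submatrix to be estimated is $B'=X_J^*S^{-1}W$. For a diagonal sign matrix $D$, form $X'$ from $X$ by replacing $X_J$ with $WD$. Since $V=-V$, maximality gives $\det(X'X'^*)\ls\det S$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality then give $|\det(X'X^*)|\ls\det S$. On the other hand $X'X^*=S+(WD-X_J)X_J^*$. Consequently
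$$ \bigl|\det\bigl(I_k-X_J^*S^{-1}X_J+B'D\bigr)\bigr|\ls1. $$
Multiply this determinant by $\det D$ and average over all $D$. By multilinearity in the columns, the average equals $\det B'$.
\end{proof}

\begin{proposition}\label{prop:ellipsoid}
There is an $n\times n$ matrix $\Lambda$ such that $b(w)\in\Lambda(B_2^n)$ for all $w\in V$, every row of $\Lambda$ has norm at most $CL$, and $\|\Lambda\|\ls\sqrt{2/\tau}$.
\end{proposition}

\begin{proof}
The first step is the argument of~\cite{MNT}. Let $\gamma_2(B)$ be the least $\gamma$ for which $B=\Lambda_0Y$, where the rows of $\Lambda_0$ have norm at most $\gamma$ and the columns of $Y$ have norm at most one. Passing to the span of its rows, $\Lambda_0$ may be taken of size $n\times n$. By the dual formula of~\cite{LSS}, $\gamma_2(B)$ is the maximum, over unit vectors $\alpha,\beta$, of the sum of the singular values $\sigma_1\gr\sigma_2\gr\cdots$ of $\diag(\alpha)B\diag(\beta)$. By Cauchy--Binet and Lemma~\ref{lem:minors},
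$$ \sigma_k^{2k}\ls\sum_{|I|=|J|=k}(\det B_{I,J})^2\prod_{i\in I}\alpha_i^2\prod_{j\in J}\beta_j^2\ls\frac1{(k!)^2}. $$
Hence $\sigma_k\ls e/k$ and $\gamma_2(B)\ls e(1+L)$.

Take an optimal $\Lambda_0$ and put $\Lambda=\sqrt2\,\Lambda_0(I_n+\tau\Lambda_0^*\Lambda_0)^{-1/2}$. Its rows and its operator norm satisfy the stated bounds. If $b(w)=\Lambda_0y$ with $|y|\ls1$, then~\eqref{eq:radius} gives $|y|^2+\tau|\Lambda_0y|^2\ls2$, and therefore $b(w)\in\Lambda(B_2^n)$.
\end{proof}

\section{Sampling and the sparse basis}

Maurey's empirical method~\cite{Pis} is applied to each column of $Q^*$. As usual in entrywise sparsification, the error is estimated by the matrix Bernstein inequality~\cite[Theorem~6.1.1]{Tr}. It states that if $Z_j$ are independent centered $p\times q$ random matrices with $\|Z_j\|\ls\beta$, and both $\sum\Ee Z_jZ_j^*$ and $\sum\Ee Z_j^*Z_j$ have norm at most $v$, then
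\begin{equation}\label{eq:bernstein} \Ee\Bigl\|\sum_jZ_j\Bigr\|\ls\sqrt{2v\ln(p+q)}+\tfrac13\beta\ln(p+q).\end{equation}

By Lemma~\ref{lem:kernel},
$$ \|q_i\|_1\ls\sqrt{2r\tau}\ls\mu:=\tau\sqrt{8n}. $$
Let $\xi_i\in\R^r$ equal $\|q_i\|_1\operatorname{sign}(Q_{i\ell})e_\ell$ with probability $|Q_{i\ell}|/\|q_i\|_1$, and put $\xi_i=0$ if $q_i=0$. Then $\Ee\xi_i=q_i$. Fix $u\in\mathbb N$, take copies $\xi_{i1},\ldots,\xi_{iu}$ of each $\xi_i$, all independent, and let $E$ have columns $u^{-1}\sum_j\xi_{ij}$. Every column of $E$ has at most $u$ nonzero entries and $\ell_1$ norm at most $\mu$.

\begin{lemma}\label{lem:sampling}
Let $M$ be a fixed matrix with at most $4n$ columns and with $n$ rows $M_i$, each of norm at most $a$. Then
$$ \Ee\|(E-Q^*)M\|\ls C\tau\sqrt{\frac{nL}u}\left(\|M\|+\frac a{\sqrt\tau}\right). $$
\end{lemma}

\begin{proof}
The matrix $(E-Q^*)M$ is the sum of the independent centered matrices $Z_{ij}=u^{-1}(\xi_{ij}-q_i)M_i$, and $\|Z_{ij}\|\ls2\mu a/u$. Since $\Ee|\xi_i-q_i|^2\ls\mu^2$,
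$$ \sum_{i,j}\Ee Z_{ij}^*Z_{ij}\preceq\frac{\mu^2}uM^*M. $$
The columns of $Q$ have Euclidean norm at most one, hence $\ell_1$ norm at most $\sqrt n$. Thus
$$ \sum_{i,j}\Ee Z_{ij}Z_{ij}^*\preceq\frac{a^2}u\sum_i\Ee\xi_i\xi_i^*=\frac{a^2}u\diag\Bigl(\sum_i\|q_i\|_1|Q_{i\ell}|\Bigr)_{\ell\ls r}\preceq\frac{a^2\mu\sqrt n}uI_r. $$
By~\eqref{eq:bernstein} and $u\gr1$, the expectation is at most
$$ C\tau\sqrt{n/u}\,\bigl(\sqrt L\|M\|+a\sqrt{L/\tau}+aL\bigr). $$
The last term is absorbed by the second because $L\tau\ls Ln^{-1/3}\ls C$.
\end{proof}

\begin{proposition}\label{prop:upper}
There is an absolute constant $c_0>0$ such that, if $u\in\mathbb N$ and
\begin{equation}\label{eq:conditions} 0<\tau\ls n^{-1/3},\qquad n\tau^2L^3\ls c_0u,\end{equation}
then $d_{u+1}(K)\ls28\sqrt{n/\tau}$.
\end{proposition}

\begin{proof}
The case $r=0$ was settled after~\eqref{eq:radius}. Otherwise apply Lemma~\ref{lem:sampling} to $M=Q$ with $a=\sqrt{2\tau}$, and to $M=\Lambda$ with $a=CL$. This gives
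$$ \Ee\Bigl(2\|(E-Q^*)Q\|+\sqrt\tau\,\|(E-Q^*)\Lambda\|\Bigr)\ls C\tau\sqrt{nL^3/u}\ls1 $$
when $c_0$ is small enough. By Proposition~\ref{prop:ellipsoid}, some realization of $E$ satisfies~\eqref{eq:E}. The columns of the corresponding operator $T$ are
$$ Te_i=v_i-\sqrt\tau\sum_{\ell=1}^rE_{\ell i}y_\ell. $$
Each involves at most $u+1$ vertices, with total absolute weight at most $1+\sqrt\tau\mu=1+\sqrt{8n\tau^3}\ls4$. Hence $Te_i/4\in K^{(u+1)}$. Lemma~\ref{lem:reduction} and $B_2^n\subset\sqrt nB_1^n$ finish the proof.
\end{proof}

\section{The Gaussian estimates}

This section is independent of the construction above, and its letters are used afresh. Let $m=n^3$, with $n$ sufficiently large. Two known facts are needed.

First, if $G$ is a standard Gaussian $p\times q$ matrix, $H$ is fixed and $t>0$, then each of the inequalities
\begin{equation}\label{eq:G1} \|GH\|\ls\|H\|_{\HS}+(\sqrt p+t)\|H\|,\qquad\min_{|x|=1}|Gx|\gr\sqrt p-\sqrt q-t\end{equation}
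fails with probability at most $e^{-t^2/2}$; see~\cite[Propositions~10.1 and~10.3]{HMT} and~\cite[Theorem~II.13]{DS}.

Second, if $G$ has size $(n-r)\times n$ with $4\ls r\ls n/10$, then with probability at least $1-Ce^{-cr}$,
\begin{equation}\label{eq:G2} \|G^+\|\ls\frac{C\sqrt n}r,\qquad\|G^+\|_{\HS}\ls C\sqrt{\frac nr},\qquad GG^*\hbox{ has $4r$ eigenvalues at most }\frac{Cr^2}n.\end{equation}
The first two bounds are~\cite[Proposition~10.4]{HMT}. The third follows by interlacing from~\cite[Theorem~1.2]{Sz91}, by which the $d$th smallest singular value of a standard Gaussian $n\times n$ matrix, $d\ls n/2$, exceeds $Cd/\sqrt n$ with probability at most $Ce^{-cd^2}$.

The lower bound is proved first. The inverse of a singular matrix is given infinite norm.

\begin{lemma}\label{lem:tail}
Let $B$ be a fixed $m\times n$ matrix with $\|B\|_{\HS}\ls1$ and let $1\ls r\ls n/2$ be an integer. Then
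$$ \Pp\bigl\{\|(\Gamma B)^{-1}\|_{\HS}<n/(9\sqrt r)\bigr\}\ls ne^{-2r^2}. $$
\end{lemma}

\begin{proof}
One may assume that the singular values $\beta_1,\ldots,\beta_n$ of $B$ are positive. Then $\|(\Gamma B)^{-1}\|_{\HS}^2$ is distributed as $\sum_i\beta_i^{-2}|f_i|^2$, where the $f_i$ are the rows of the inverse of a standard Gaussian $n\times n$ matrix $G$. At least $n/2$ indices satisfy $\beta_i^2\ls2/n$. Among them choose at least $n/(4r)$ disjoint sets $J$ of size $r$.

For each $J$, project the columns of $G$ indexed by $J$ onto the orthogonal complement of the other columns. This produces a standard Gaussian $r\times r$ matrix $G'$ whose inverse has rows $f_i$, $i\in J$. By Cauchy--Schwarz, $\sum_{i\in J}|f_i|^2\gr r^2/\|G'\|_{\HS}^2$. By Gaussian concentration, $\|G'\|_{\HS}\ls3r$ outside an event of probability $e^{-2r^2}$. If this holds for all $J$, then $\sum_i\beta_i^{-2}|f_i|^2\gr n^2/(72r)$.
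\end{proof}

\begin{proposition}\label{prop:lower}
With probability at least $1-Ce^{-cn}$, one has $d_s(G_m)\gr cn^{3/4}(sL)^{-1/4}$ for all $1\ls s\ls\sqrt n$.
\end{proposition}

\begin{proof}
With probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:empirical} \|\Gamma\|\ls2\sqrt m,\qquad\frac1m\sum_{j=1}^m|\langle f,g_j\rangle|\gr\frac{|f|}2\quad(f\in\R^n).\end{equation}
Indeed, for a fixed unit vector the average has mean $\sqrt{2/\pi}$ and exceeds $0.7$ with probability at least $1-e^{-cm}$. A $1/10$-net and the bound on $\|\Gamma\|$ give the uniform statement.

Fix $s$ and put $r=\lceil2\sqrt{snL}\rceil\ls n/2$. Let $\mathcal B$ be the set of $m\times n$ matrices with $\|B\|_{\HS}\ls1$ and at most $s$ nonzero entries in each column. For $\delta=1/(4n\sqrt m)$ it contains a $\delta$-net in the Hilbert--Schmidt norm with at most $(3m/\delta)^{sn}\ls n^{6sn}$ elements. By Lemma~\ref{lem:tail}, outside an event of probability $n^{1-2sn}$ every net point $B'$ satisfies $\|(\Gamma B')^{-1}\|_{\HS}\gr n/(9\sqrt r)$.

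Suppose $B\in\mathcal B$ has $\|(\Gamma B)^{-1}\|_{\HS}\ls n$. The nearest net point satisfies $\|\Gamma(B-B')\|\ls1/(2n)$, and so $\|(\Gamma B')^{-1}\|_{\HS}\ls2\|(\Gamma B)^{-1}\|_{\HS}$. Hence $\|(\Gamma B)^{-1}\|_{\HS}\gr n/(18\sqrt r)$ on all of $\mathcal B$.

Now let $G_m\subset\rho T(B_1^n)$ with $T=\Gamma A$, where the columns of $A$ are $s$ sparse and lie in $B_1^m$. Let $f_i$ be the rows of $T^{-1}$ and put $\beta=\sum_i|f_i|$. Averaging $\|T^{-1}g_j\|_1\ls\rho$ over $j$ and using~\eqref{eq:empirical} gives $\beta\ls2\rho$. The matrix $B=\beta^{-1/2}A\diag(|f_i|^{1/2})$ belongs to $\mathcal B$, and $\|(\Gamma B)^{-1}\|_{\HS}=\beta$. Thus $\rho\gr n/(36\sqrt r)$. A union bound over $s$ completes the proof.
\end{proof}

The matching upper bound shows that this union bound loses only a constant factor. Let $u,r$ be integers with
\begin{equation}\label{eq:ur} 1\ls u\ls n^{1/3},\qquad\sqrt n\ls r\ls n/10,\qquad ru\ls n.\end{equation}
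Put $k=n-r$ and $\eps=u^{-1/2}$. Let $\eta=0$ if $u=1$ and $\eta=1$ otherwise. Fix disjoint sets $I_{i\ell}\subset\{n+1,\ldots,m\}$, for $i\ls k$ and $\ell\ls u$, of a common size $M\gr m/(2nu)$. A \emph{selection} $\sigma$ picks one index $\sigma(i,\ell)$ in each $I_{i\ell}$. It defines
$$ y_i=\eps\sum_{\ell=1}^ug_{\sigma(i,\ell)}\quad(i\ls k),\qquad y_i=g_i\quad(k<i\ls n), $$
and
$$ T_\sigma=\eta\,[g_1\ \cdots\ g_k\ \ 0]+\eps\,[y_1\ \cdots\ y_n]. $$
Each column of $T_\sigma/2$ is an absolutely convex combination of at most $u+\eta$ generators.

Let $G_0=[g_1\ \cdots\ g_k]$ and $W=(G_0^*G_0)^{1/2}$. Choose an orthogonal matrix $O$, depending only on $G_0$, with $OG_0=\binom W0$, and apply it to all generators. This does not change $d_s$. The rotated $g_j$, $j>k$, are independent standard Gaussian vectors, independent of $G_0$. Call the first $k$ coordinates upper and the last $r$ lower, so that the lower coordinates realize the quotient by $g_1,\ldots,g_k$. For a fixed selection,
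$$ T_\sigma=\begin{pmatrix}X\\ \eps Z\end{pmatrix},\qquad X=[\eta W+\eps X_1\ \ \ \eps X_2], $$
where $X_1,X_2,Z$ are independent standard Gaussian matrices of sizes $k\times k$, $k\times r$ and $r\times n$, independent of $G_0$. Let the columns of $N=N(X)$ be an orthonormal basis of $\ker X$.

\begin{lemma}\label{lem:block}
Assume~\eqref{eq:ur} and fix a selection. With probability at least $1-C/n$,
\begin{equation}\label{eq:Xplus} \|X^+\|\ls\frac{C\sqrt n}r,\qquad\|X^+\|_{\HS}+\max_{i\ls k}|X^+We_i|\ls C\sqrt{\frac nr},\end{equation}
and there is an $r\times n$ matrix $\Delta=\Delta(X)$, whose last $r$ columns vanish, with
\begin{equation}\label{eq:Delta} \Delta N=4\sqrt r\,I_r,\qquad\|\Delta\|\ls C\sqrt r,\qquad\max_i|\Delta e_i|\ls Cr/\sqrt n.\end{equation}
\end{lemma}

\begin{proof}
The matrix $XO=\eta G_0^*+\eps[X_1\ X_2]O$ is a standard Gaussian matrix multiplied by $\sqrt{\eta+\eps^2}\in[1,\sqrt2]$. So~\eqref{eq:G2} holds for $X$, and $\|W\|\ls3\sqrt n$, with probability at least $1-Ce^{-cr}$.

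Put $S=\eta W+\eps X_1$, which is invertible almost surely. Let $F$ be spanned by eigenvectors for the $4r$ smallest eigenvalues of $SS^*$. These eigenvalues are at most $Cr^2/n$, since $SS^*\preceq XX^*$. As $X_2$ is independent of $S$, \eqref{eq:G1} gives $|P_FX_2w|\gr\frac12\sqrt r|w|$ for all $w\in\R^r$, with probability at least $1-e^{-r/8}$. Then every $(v,w)\in\ker X$ satisfies
$$ |v|=\eps|S^{-1}X_2w|\gr c\eps\frac{\sqrt n}r|P_FX_2w|\gr c\sqrt{\frac n{ru}}\,|w|\gr c|w|. $$
Thus the matrix $N_1$ formed by the first $k$ rows of $N$ is injective and $\|N_1^+\|\ls C$. Set $\Delta=[4\sqrt rN_1^+\ \ 0]$. The first two assertions of~\eqref{eq:Delta} follow. Also $|\Delta e_i|\ls C\sqrt r|\Pi_1e_i|$ for $i\ls k$, where $\Pi_1$ is the orthogonal projection onto the range of $N_1$.

For an orthogonal $k\times k$ matrix $U$, the map $(W,X_1,X_2)\mapsto(U^*WU,U^*X_1U,U^*X_2)$ preserves the joint law. For both $H=X^+W$ and $H=\Pi_1$ it sends $H^*H$ to $U^*H^*HU$. Concentration on the sphere therefore gives, with probability at least $1-C/n$,
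$$ \max_{i\ls k}|He_i|\ls Cn^{-1/2}\bigl(\|H\|_{\HS}+\sqrt L\|H\|\bigr). $$
Since $L\ls r$, the right hand side is at most $C\sqrt{n/r}$ in the first case and $C\sqrt{r/n}$ in the second.
\end{proof}

Adding $\Delta$ to $Z$ makes the lower block well conditioned on $\ker X$. The next proposition shows that below the threshold~\eqref{eq:entropy} such a change, made at a random selection, hardly alters the law of $\Gamma$. The second moment computation is the standard one for Gaussian mixtures; see~\cite{ABDL}.

\begin{proposition}\label{prop:plant}
There is an absolute constant $0<c_1\ls1$ such that, if~\eqref{eq:ur} holds and $r^2\ls c_1unL$, then $d_{u+\eta}(G_m)\ls Cn/\sqrt r$ with probability at least $1-2n^{-1/8}$.
\end{proposition}

\begin{proof}
Let $\Delta_\sigma$ be the matrix of Lemma~\ref{lem:block} if its conclusions hold for $\sigma$, and zero otherwise. Modify the generators as follows. Draw $\sigma$ uniformly and independently of $\Gamma$, and add $\eps\Delta_\sigma e_i$ to the lower part of $g_{\sigma(i,\ell)}$ for all $i,\ell$. Each of these shifts has squared norm at most $Cr^2/(nu)\ls L/12$, if $c_1$ is small enough.

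Condition on $G_0$ and on all upper coordinates. The lower coordinates of the $g_j$, $j>k$, form a standard Gaussian vector $\zeta$, and the modification adds to it a vector $h_\sigma$ which is now determined by $\sigma$. The density of the modified law with respect to the original one is
$$ f(\zeta)=\Ee_\sigma\exp\bigl(\langle h_\sigma,\zeta\rangle-|h_\sigma|^2/2\bigr). $$
The product $\langle h_\sigma,h_{\sigma'}\rangle$ is at most $L/12$ times the number of pairs $(i,\ell)$ at which $\sigma$ and $\sigma'$ agree. Hence
$$ \Ee f(\zeta)^2=\Ee_{\sigma,\sigma'}e^{\langle h_\sigma,h_{\sigma'}\rangle}\ls\Bigl(1+\frac{n^{1/12}}M\Bigr)^{ku}\ls\exp\Bigl(\frac{2n^{1/12}(nu)^2}{n^3}\Bigr)\ls\exp(2n^{-1/4}). $$
The total variation distance between the two laws is therefore at most $n^{-1/8}$.

Now consider the modified generators, with $\sigma$ fixed, on the event of Lemma~\ref{lem:block}. The matrix $T_\sigma$ has become $T=\binom X{\eps\widetilde Z}$ with $\widetilde Z=Z+\Delta_\sigma$. Since $Z$ is independent of $(W,X)$, \eqref{eq:G1} with $t=\sqrt r$, \eqref{eq:Xplus} and~\eqref{eq:Delta} give, with probability at least $1-Cne^{-r/2}$,
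$$ \|ZN\|\ls3\sqrt r,\qquad\|\widetilde ZX^+\|\ls C\sqrt{n/r},\qquad\max_{i\ls k}|\widetilde ZX^+We_i|\ls C\sqrt n. $$
As $\widetilde ZN=ZN+4\sqrt rI_r$, the matrix $Y=N(\widetilde ZN)^{-1}$ exists and has norm at most $r^{-1/2}$. From $XX^+=I_k$, $XY=0$ and $\widetilde ZY=I_r$ one obtains
$$ T^{-1}=[X^+\ \ 0]+Y\,[-\widetilde ZX^+\ \ \ \sqrt u\,I_r]. $$
The last term has rank $r$ and, since $u\ls n/r$, norm at most $C\sqrt n/r$. Consequently
\begin{equation}\label{eq:Tinv} \|T^{-1}\|\ls C\sqrt n/r,\qquad\|T^{-1}\|_{\HS}\ls C\sqrt{n/r}.\end{equation}

It is shown next that $T^{-1}$ maps every modified generator into $C\sqrt{n/r}\,B_2^n$. For $i\ls k$ one has $g_i=(We_i,0)$, so $T^{-1}g_i=X^+We_i-Y\widetilde ZX^+We_i$ has the required norm. For $k<i\ls n$ one has $T^{-1}g_i=\sqrt u\,e_i$. The modified generator with index $j=\sigma(i,\ell)$ equals
$$ (Te_i-\eta g_i)+(g_j-\eps y_i), $$
where $g_j$ and $y_i$ denote the unmodified vectors. The first summand is covered by the case $i\ls k$. The second is centered Gaussian with covariance $(1-1/u)I_n$ and is independent of $(W,y_1,\ldots,y_n)$, hence of $T$. The unselected generators with $j>n$ are also independent of $T$. For all these at most $n^3$ Gaussian vectors $g$, \eqref{eq:G1} and~\eqref{eq:Tinv} give
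$$ |T^{-1}g|\ls\|T^{-1}\|_{\HS}+(1+3\sqrt L)\|T^{-1}\|\ls C\sqrt{n/r} $$
with probability at least $1-1/n$.

The event that $G_m\subset Cnr^{-1/2}T_\sigma(B_1^n)$ for some selection thus has probability at least $1-C/n$ under the modified law, and at least $1-C/n-n^{-1/8}$ under the original one. Finally, with probability at least $1-Ce^{-cn}$ one has $|\langle g_i,g_j\rangle|<|g_j|^2$ for all $i\ne j$. Then every generator is a vertex of $G_m$, and the columns of $T_\sigma/2$ belong to $G_m^{(u+\eta)}$.
\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $u=s-1\gr s/2$ and
$$ \tau=\min\Bigl\{n^{-1/3},\ \sqrt{c_0u/(nL^3)}\Bigr\}. $$
Then~\eqref{eq:conditions} holds, and Proposition~\ref{prop:upper} gives
$$ d_s(K)\ls28\sqrt{n/\tau}\ls C\max\bigl\{n^{2/3},\ n^{3/4}s^{-1/4}L^{3/4}\bigr\}.\qedhere $$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
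The lower bound is Proposition~\ref{prop:lower}. For each $u\in\{1,2,4,\ldots\}$ with $u\ls(n/L)^{1/3}$ put $r=\lfloor\sqrt{c_1unL}\rfloor$. Then $ru\ls\sqrt{nLu^3}\ls n$, and the other conditions in~\eqref{eq:ur} hold for large $n$. There are at most $L$ such values of $u$. By Proposition~\ref{prop:plant}, outside an event of probability $2Ln^{-1/8}$ all of them satisfy $d_{u+\eta}(G_m)\ls Cn^{3/4}(uL)^{-1/4}$.

Given $s$, take $u=1$ if $s\ls2$, and otherwise the largest power of two not exceeding $s-1$. In both cases $u+\eta\ls s\ls2u$, and the upper bound follows by monotonicity. The total exceptional probability is at most $2Ln^{-1/8}+Ce^{-cn}\ls n^{-1/9}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:D}]
The upper bound is Theorem~\ref{thm:main}. Since $d_s(K)\gr\BM(K,B_1^n)$, the second term of the lower bound follows from~\eqref{eq:known}. The first term follows from Proposition~\ref{prop:lower} if $s\ls\sqrt n$, and is dominated by the second otherwise.
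\end{proof}

The two conditions in~\eqref{eq:conditions} account for the two regimes of Corollary~\ref{cor:D}. In terms of $r=n\tau$, the sampling condition is $r^2L^3\ls c_0un$. Up to logarithms this is the reverse of~\eqref{eq:entropy}. The other condition, $r\ls n^{2/3}$, keeps the new points in a bounded multiple of $K$. Neither can be relaxed by a power of $n$, by Theorem~\ref{thm:gauss} and~\eqref{eq:known} respectively. The power of $\ln n$ in $D_s(n)$ is not determined here. For $s=2$ it lies between $-1/4$ and $3/4$.

\footnotesize
\noindent{\bf Keywords:} Banach--Mazur distance; Auerbach basis; Sparse convex combinations; Gaussian polytopes.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B20, 52A27, 60B20.

\end{document}
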